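# A Short Proof of Optimal Feature Selection in High-Dimensional Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kolar and Liu showed that sparse discriminant analysis recovers the signed support of the Bayes direction at the same sample size scaling as the Lasso. Their proof estimates four functionals of an inverse Wishart matrix. We give a short, self-contained proof that needs no estimate of the entries of this matrix. An exact identity expresses the sign of each fitted coefficient through the residual of the fit that omits it. Evaluated at the first penalty level where a sign could be wrong, the identity reduces sign recovery to a lower bound on one residual sum of squares. The only tail bounds used are Chebyshev's inequality and the formula $\mathbb P(\chi^2_2>2x)=e^{-x}$. The resulting theorem has explicit constants and holds simultaneously over an interval of penalties. It also shows that the sample size hypothesis of the original statement can be removed.

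**Keywords:** discriminant analysis; variable selection; Lasso; leave-one-out; sign consistency

## 1 Introduction

This paper is concerned with two-class classification when the features may far outnumber the observations. The data are $n$ independent pairs $(x_i,y_i)\in\mathbb R^p\times\{1,2\}$ with

$$
\mathbb P(y_i=k)=\pi_k>0,\qquad x_i\mid y_i=k\ \sim\ \mathcal N(\mu_k,\Sigma),\qquad k=1,2, \tag{1.1}
$$

where $\Sigma$ is positive definite. The Bayes rule thresholds the linear score $\beta'x$, where $\beta=\Sigma^{-1}\mu$ and $\mu=\mu_2-\mu_1$. Feature selection is the task of finding the support $T$ of $\beta$. We write $s=|T|$ and assume $1\le s<p$.

Fisher's rule breaks down when $p$ is large relative to $n$ (Bickel and Levina, 2004), and several methods therefore exploit sparsity of $\beta$ directly (Cai and Liu, 2011; Fan, Feng and Tong, 2012). Among them is the sparse discriminant analysis (SDA) of Mai, Zou and Yuan (2012), who proved that it recovers $T$ when $n\gg s^2\log p$. Kolar and Liu (2015) lowered this requirement to $n\gtrsim s\log(p-s)$ and identified regimes in which their result is optimal. Gaynanova and Kolar (2015) carried the same strategy over to several classes, under a signal condition that contains a factor $\sqrt s$. Prediction and estimation bounds, which do not give exact support recovery, appear in Gaynanova (2020).

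Our aim is a simpler proof of the theorem of Kolar and Liu.

### 1.1 Main Results

Let $n_k$ be the size of class $k$. Let $z_i=y_i-\bar y$, which equals $-n_2/n$ in class 1 and $n_1/n$ in class 2. The SDA estimator solves

$$
\min_{v\in\mathbb R^p}\ \frac1{2(n-2)}\sum_{i=1}^n\big(z_i-v'(x_i-\bar x)\big)^2+\lambda\|v\|_1 . \tag{1.2}
$$

Kolar and Liu print the coding $-z$, but the quadratic program they analyze is (1.2). Reversing the coding only negates the solution.

Theorem 1 gives finite-sample conditions under which (1.2) has a unique solution with the signs of $\beta$. The main theorem of Kolar and Liu (2015, §2.2) follows as Corollary 2. Their proof assumes $s=o(n)$ in its Appendix C.1, although this is not repeated in their statement. Corollary 2 needs only that $s/n$ stay bounded away from one, and §3 shows that the statement is false with no such restriction.

The earlier proof expands the solution by the Sherman–Morrison formula. With $u=\operatorname{sgn}(\beta_T)$, and $\hat\mu$ and $S$ the sample versions of $\mu$ and $\Sigma$, it compares

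$$
\hat\mu_T'S_{TT}^{-1}\hat\mu_T,\qquad \hat\mu_T'S_{TT}^{-1}u,\qquad S_{TT}^{-1}\hat\mu_T,\qquad S_{TT}^{-1}u
$$

with their population values. This takes seven technical lemmas and the distribution theory of partitioned inverse Wishart matrices, on which Gaynanova and Kolar also rely. We never estimate the last three quantities. In place of the first we need a one-sided bound, up to a constant factor, on a residual sum of squares, and we derive it from scratch.

Several ingredients are borrowed.

- The primal–dual witness construction, and the treatment of irrelevant variables by regression on relevant ones, follow Wainwright (2009) and Kolar and Liu (2015).
- Removing one variable, so that its Gaussian innovation is independent of the fit, is a device used in linear regression by Meinshausen and Bühlmann (2006) and Javanmard and Montanari (2018).
- Following the solution as the penalty varies goes back to Osborne, Presnell and Turlach (2000).
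- Formula (B.1) below is obtained by the classical rotation argument for Hotelling's $T^2$ (Anderson, 2003, Chapter 5).

Our contribution is to combine them at the first sign change of the solution path. At that point the signal term is at least $\beta_{\min}$ times a squared residual norm, while the noise term is at most a known multiple of the same norm. A lower bound on this norm therefore settles the sign.

The results are stated in §2, where the proof is organized into four short lemmas. In §3 we examine the hypotheses on the sample size, and §4 concludes. The appendices prove the lemmas in full.

### 1.2 Notation

Let $N=\{1,\dots,p\}\setminus T$. Subscripts select entries of vectors, columns of data matrices, and blocks of covariance matrices. The Euclidean norm is $\|\cdot\|$, and $e_a$ is a coordinate vector. We put

$$
\Omega=\Sigma_{TT}^{-1},\qquad u=\operatorname{sgn}(\beta_T),\qquad \beta_{\min}=\min_{a\in T}|\beta_a|,\qquad \Delta^2=\beta_T'\Sigma_{TT}\beta_T,\qquad \rho=\pi_1\pi_2,
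$$

$$
\omega^2=\max_{a\in T}\Omega_{aa},\qquad \sigma_{a|T}=\Sigma_{aa}-\Sigma_{aT}\Omega\Sigma_{Ta},\qquad \sigma^2=\max_{a\in N}\sigma_{a|T},\qquad \nu=n-s-1 .
$$

The difference of the sample class means is $\hat\mu=\hat\mu_2-\hat\mu_1$. The pooled within-class covariance, with divisor $n-2$, is $S$. Finally, $\hat\beta_T=S_{TT}^{-1}\hat\mu_T$ and $c=n_1n_2/(n(n-2))$.

## 2 Sparsistency of the SDA Estimator

We record the structure of the model in §2.1, state the results in §2.2, and prove them in §2.3.

### 2.1 Population Structure of the SDA Problem

The natural scale of the problem is

$$
\tau=\big(\rho^{-1}+\Delta^2\big)^{-1}.
$$

Indeed, $\operatorname{Var}(y_i-v'x_i)=\rho(1-\mu'v)^2+v'\Sigma v$ is smallest at $v=\tau\beta$, where it equals $\tau$.

Let $X$ and $E$ be the $n\times p$ matrices with rows $(x_i-\bar x)'$ and $(x_i-\mu_{y_i})'$, and let $H=I_n-n^{-1}\mathbf 1\mathbf 1'$. The rows of $E$ are i.i.d. $\mathcal N(0,\Sigma)$ and independent of the labels $y$, and

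$$
X=z\mu'+HE. \tag{2.1}
$$

Since $\mu=\Sigma\beta$ and $\beta_N=0$, we have $\Omega\mu_T=\beta_T$ and $\mu_N=\Sigma_{NT}\beta_T$. Hence (2.1) gives

$$
X_T\Omega e_a=\beta_a z+H\xi_a,\qquad \xi_a:=E_T\Omega e_a,\qquad a\in T, \tag{2.2}
$$

$$
X_a=X_T\Omega\Sigma_{Ta}+H\xi_a,\qquad \xi_a:=E_a-E_T\Omega\Sigma_{Ta},\qquad a\in N. \tag{2.3}
$$

The entries of $\xi_a$ are i.i.d. centered Gaussian, with variance $\Omega_{aa}$ in (2.2) and $\sigma_{a|T}$ in (2.3). Because $\Sigma_{TT}\Omega=I$, they are uncorrelated with every column $E_b$, $b\in T\setminus\{a\}$. Thus, for every $a$,

$$
\xi_a\ \text{ is independent of }\ \big(y,\,X_{T\setminus\{a\}}\big). \tag{2.4}
$$

We assume the irrepresentable condition: for some $\alpha\in(0,1]$,

$$
\|\Sigma_{NT}\Omega u\|_\infty\le1-\alpha. \tag{2.5}
$$

### 2.2 Finite-Sample Analysis of the SDA Estimator

**Theorem 1.** *Assume (2.5), $n\ge4$ and $s\le n-2$, and let $\delta\in(0,1)$. With probability at least $1-2\delta-1000/(\rho\nu)$, the following holds simultaneously for all $\lambda$ that satisfy*

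$$
\lambda\ \ge\ \frac{6\sigma}{\alpha}\sqrt{\frac{\tau\log((p-s)/\delta)}{n}} \tag{2.6}
$$

*and*

$$
\beta_{\min}\ >\ \omega\sqrt{\frac{6\log(s/\delta)}{\nu\tau}}+\frac{3n\lambda}{\nu\tau}\,\|\Omega u\|_\infty . \tag{2.7}
$$

*Problem (1.2) has a unique solution $\hat v$. It satisfies $\hat v_N=0$, $\operatorname{sgn}(\hat v_T)=\operatorname{sgn}(\beta_T)$, and*

$$
\hat v_T=c\,\frac{1+\lambda\|\hat\beta_T\|_1}{1+c\,\hat\beta_T'S_{TT}\hat\beta_T}\,\hat\beta_T-\lambda S_{TT}^{-1}\operatorname{sgn}(\hat\beta_T). \tag{2.8}
$$

No bound on $\Delta$ or on the eigenvalues of $\Sigma$ is assumed. A particular choice of $\lambda$ and $\delta$ gives the theorem of Kolar and Liu.

**Corollary 2.** *Fix the priors and $\kappa\in(0,1)$. Assume (2.5) and $n-s-1\ge\kappa n$. Let $\lambda=\lambda_0/(1+\rho\Delta^2)$, where*

$$
\lambda_0=K_{\lambda_0}\sqrt{\rho\,\sigma^2\,(1\vee\Delta^2)\,\frac{\log((p-s)\log n)}{n}},
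$$

*and suppose that*

$$
\beta_{\min}\ge K_\beta\left(\sqrt{\omega^2(1\vee\Delta^2)\frac{\log(s\log n)}{n}}\ \vee\ \lambda_0\|\Omega u\|_\infty\right), \tag{2.9}
$$

*with $K_{\lambda_0}\ge7/\alpha$ and $K_\beta\ge5/(\kappa\rho)$. Then the conclusions of Theorem 1 hold with probability $1-\mathcal O(1/\log n)$.*

*Proof.* Take $n\ge4$ and $\delta=1/\log n$. We have $\lambda=\tau\lambda_0/\rho$. Since $\rho\le1/4$, we also have $\rho/\tau=1+\rho\Delta^2\le\frac54(1\vee\Delta^2)$. Hence

$$
\lambda\ge K_{\lambda_0}\sqrt{4/5}\ \sigma\sqrt{\tau\log((p-s)/\delta)/n},
$$

which gives (2.6). By (2.9), the right side of (2.7) is at most

$$
\left(\sqrt{\frac{7.5}{\kappa\rho}}+\frac3{\kappa\rho}\right)\frac{\beta_{\min}}{K_\beta}\le\frac{\sqrt{7.5\,\kappa\rho}+3}{5}\,\beta_{\min}<\beta_{\min}.\qquad\square
$$

As in the original proof, the priors are treated as constants. The original statement has the further hypothesis

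$$
n\ge K\rho\,\sigma^2\,\Lambda_{\min}^{-1}(\Sigma_{TT})\,s\log((p-s)\log n), \tag{2.10}
$$

where $\Lambda_{\min}$ is the smallest eigenvalue. Corollary 2 does not need it.

### 2.3 Proof of Sparsistency

For $t\ge0$, consider the oracle objective

$$
F_t(v)=\tfrac12\|z-X_Tv\|^2+t\,u'v,\qquad v\in\mathbb R^T .
$$

It is almost surely strictly convex: given $y$, the $s\le n-2$ columns of $X_T$ have a joint density on $\mathbf 1^\perp$, so they are linearly independent.

Let $v(t)$ be the minimizer of $F_t$. Let $v^a(t)$ be the minimizer among vectors supported on $T\setminus\{a\}$, so that $v^a=v$ for $a\in N$. The residuals $r(t)=z-X_Tv(t)$ and $r^a(t)=z-X_Tv^a(t)$ lie in $\mathbf 1^\perp$ and satisfy the normal equations

$$
X_T'r(t)=tu,\qquad\qquad X_b'r^a(t)=tu_b\quad(b\in T\setminus\{a\}). \tag{2.11}
$$

All these vectors are affine in $t$. Problem (1.2) corresponds to $t_\lambda=(n-2)\lambda$.

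The first two lemmas contain all the probability in the proof. Neither involves $\lambda$.

**Lemma 3.** *With probability at least $1-2\delta$, for all $t\ge0$,*

$$
|\xi_a'r^a(t)|\le\|r^a(t)\|\times
\begin{cases}
\omega\sqrt{2\log(s/\delta)}, & a\in T,\\[2pt]
\sigma\sqrt{2\log((p-s)/\delta)}, & a\in N.
\end{cases}
$$

**Lemma 4.** *With probability at least $1-1000/(\rho\nu)$, both classes are nonempty, $S_{TT}$ is invertible, and*

$$
R^2:=\min_v\|z-X_Tv\|^2\ge\frac{\nu\tau}{3},\qquad\qquad\|z-\tau X_T\beta_T\|^2\le3n\tau .
$$

From now on we work on the intersection of these two events and fix any $\lambda$ satisfying (2.6) and (2.7). The next two lemmas are deterministic. The first says that the oracle path keeps the correct signs, and the second gives strict dual feasibility.

**Lemma 5.** *We have $\operatorname{sgn}(v(t))=u$ for all $t\in[0,t_\lambda]$.*

**Lemma 6.** *We have $|X_a'r(t_\lambda)|<t_\lambda$ for all $a\in N$.*

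*Proof of Theorem 1.* Set $\hat v_T=v(t_\lambda)$, $\hat v_N=0$ and $w=X'r(t_\lambda)/t_\lambda$. By (2.11) and Lemmas 5 and 6,

$$
w_T=u,\qquad w'\hat v=\|\hat v\|_1,\qquad \|w_N\|_\infty<1 .
$$

Let $G$ be $n-2$ times the objective in (1.2). Expanding the square gives, for all $v\in\mathbb R^p$,

$$
G(v)-G(\hat v)=\tfrac12\|X(v-\hat v)\|^2+t_\lambda\big(\|v\|_1-w'v\big).
$$

Both terms are nonnegative. The second vanishes only if $v_N=0$, and then the first vanishes only if $v=\hat v$. So $\hat v$ is the unique solution, and it has the required signs.

It remains to check (2.8). Since $X'X=(n-2)(S+c\hat\mu\hat\mu')$ and $X'z=(n-2)c\hat\mu$, the first equation in (2.11) reads

$$
v(t)=\gamma\hat\beta_T-\tfrac{t}{n-2}S_{TT}^{-1}u,\qquad\text{where }\ \gamma=c\big(1-\hat\mu_T'v(t)\big).
$$

Substituting the first expression into the second gives

$$
\gamma=c\,\frac{1+\frac t{n-2}u'\hat\beta_T}{1+c\,\hat\beta_T'S_{TT}\hat\beta_T}.
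$$

In particular $v(0)$ is a positive multiple of $\hat\beta_T$, so $\operatorname{sgn}(\hat\beta_T)=u$ by Lemma 5. Taking $t=t_\lambda$ gives (2.8). $\square$

## 3 Implications for the Sample Size

This section is not used in the proof.

We first explain why (2.10) could be dropped. Let $q=u'\Omega u$. By (2.9) and the Cauchy–Schwarz inequality,

$$
K_\beta\lambda_0\,q\le K_\beta\lambda_0\,s\|\Omega u\|_\infty\le s\beta_{\min}\le u'\beta_T\le\Delta\sqrt q .
$$

Squaring and inserting $\lambda_0$ gives

$$
n\ge K_\beta^2K_{\lambda_0}^2\,\rho\,\sigma^2\,q\,\log((p-s)\log n).
$$

The signal condition thus already contains a form of (2.10), with $q$ in place of its upper bound $s/\Lambda_{\min}(\Sigma_{TT})$. For $\Sigma=I$ this is the usual scaling $n\gtrsim s\log(p-s)$.

Next we show that (2.10) cannot replace a restriction on $s/n$, even when $S_{TT}$ is invertible. Take equal priors and

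$$
s=n-2,\qquad p=s+1,\qquad \Sigma_{NT}=0,\qquad \Omega=I+\mathbf 1\mathbf 1',\qquad \beta_T=n^{-1/4}\mathbf 1 .
$$

Then $\alpha=1$, $\omega^2=2$ and $\Delta\le1$. For any fixed constants, (2.9) and (2.10) hold if $n$ is large and $\sigma=\sigma_n$ is small enough.

Fix $a\in T$ and apply (B.1) to the other $n-3$ variables of $T$. There $D\sim\chi_2^2$, the variable $\|h\|^2$ is noncentral $\chi^2_{n-3}$, and $\|z\|^2\le n/4$. Hence $\|r^a(0)\|=\mathcal O_P(1)$. By (A.1) and (2.4), $v_a(0)$ has the sign of $n^{-1/4}\|r^a(0)\|+\sqrt2\,Z$ with $Z\sim\mathcal N(0,1)$. It is therefore negative with probability tending to $1/2$.

The path $v(\cdot)$ is continuous and does not depend on $\sigma$, while $t_\lambda\to0$ as $\sigma\to0$. So for large $n$ and small enough $\sigma_n$, we have $v_a(t_\lambda)<0$ with probability at least $1/3$. A solution of (1.2) with the signs of $\beta$ would satisfy (2.11) and hence equal $v(t_\lambda)$ on $T$. Sign recovery thus fails with probability at least $1/3$.

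Theorem 1 does apply to all $s\le n-2$, because (2.7) is expressed through the residual degrees of freedom $\nu$.

## 4 Discussion

The usual obstacle in analyzing SDA is that the label does not follow a linear model in the features. Equation (2.2) is an exact linear model in the opposite direction: the feature combination $X_T\Omega e_a$ is $\beta_a$ times the centered label plus centered Gaussian noise. This noise is independent of the label and of the other relevant features. Testing (2.2) against the residual of the fit without $a$ therefore handles the relevant variables in the same way that (2.3) handles the irrelevant ones.

The event in Theorem 1 does not depend on $\lambda$. The theorem consequently covers any data-driven penalty that falls in the interval defined by (2.6) and (2.7). The minimax lower bound and the exhaustive search analysis of Kolar and Liu are separate results, which we have not revisited.

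## Appendix A: Proofs of Main Results

*Proof of Lemma 5.* Fix $a\in T$ and $t\ge0$, and suppress the argument $t$. By (2.11), there is a scalar $d$ such that

$$
X_T'X_T(v-v^a)=X_T'r^a-tu=d\,e_a .
$$

Multiplying by $e_a'(X_T'X_T)^{-1}$ gives $v_a=d\,[(X_T'X_T)^{-1}]_{aa}$. Multiplying instead by $e_a'\Omega$ and using (2.2) gives $d\,\Omega_{aa}=\beta_az'r^a+\xi_a'r^a-t(\Omega u)_a$. Hence

$$
\operatorname{sgn}(v_a)=\operatorname{sgn}\big(\beta_a\,z'r^a+\xi_a'r^a-t(\Omega u)_a\big). \tag{A.1}
$$

Suppose the lemma fails. By continuity there is a smallest $t\in[0,t_\lambda]$ at which $u_av_a\le0$ for some $a\in T$. For this $t$ and $a$, we claim that $t\,u'v^a\ge0$. This is trivial if $t=0$. If $t>0$, continuity gives $v_a=0$ and $u_bv_b\ge0$ for all $b$. Then $v^a=v$, so $u'v^a\ge0$.

Since $z=r^a+X_Tv^a$, the claim and (2.11) give

$$
z'r^a=\|r^a\|^2+t\,u'v^a\ge\|r^a\|^2 .
$$

Now use Lemma 3, the bound $\|r^a\|^2\ge R^2\ge\nu\tau/3$, and $t\le n\lambda$:

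$$
u_a\big(\beta_az'r^a+\xi_a'r^a-t(\Omega u)_a\big)\ \ge\ \|r^a\|^2\left(\beta_{\min}-\omega\sqrt{\frac{6\log(s/\delta)}{\nu\tau}}-\frac{3n\lambda}{\nu\tau}\|\Omega u\|_\infty\right).
$$

The right side is positive by (2.7). So $u_av_a>0$ by (A.1), a contradiction. $\square$

*Proof of Lemma 6.* Condition (2.7) implies $\lambda\|\Omega u\|_\infty\le\tau\beta_{\min}/3$. By Cauchy–Schwarz and $\tau\Delta^2\le1$,

$$
\lambda\|\beta\|_1^2\le\lambda\Delta^2\,u'\Omega u\le\lambda\Delta^2s\|\Omega u\|_\infty\le s\beta_{\min}/3\le\|\beta\|_1/3 .
$$

Thus $\lambda\|\beta\|_1\le1/3$. Take $t=t_\lambda$. Since $u'v\ge0$ by Lemma 5 and $v$ minimizes $F_t$, Lemma 4 gives

$$
\|r\|^2\le2F_t(v)\le2F_t(\tau\beta_T)\le3n\tau+2n\lambda\tau\|\beta\|_1\le4n\tau .
$$

For $a\in N$, equations (2.3) and (2.11) give $X_a'r=t\,\Sigma_{aT}\Omega u+\xi_a'r$. By (2.5) and Lemma 3,

$$
|X_a'r|\le(1-\alpha)t+\sigma\sqrt{8n\tau\log((p-s)/\delta)}<t .
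$$

The last step holds because $\alpha t\ge\alpha n\lambda/2\ge3\sigma\sqrt{n\tau\log((p-s)/\delta)}$ by (2.6). $\square$

## Appendix B: Technical Results

*Proof of Lemma 3.* As $r^a(t)$ is affine in $t$, it stays in the span of $r^a(0)$ and $r^a(1)$. Let $P_a$ be the orthogonal projection onto this span. Then $|\xi_a'r^a(t)|\le\|P_a\xi_a\|\,\|r^a(t)\|$ for all $t$.

The projection $P_a$ is a function of $(y,X_{T\setminus\{a\}})$, so it is independent of $\xi_a$ by (2.4). Given $P_a$, the variable $\|P_a\xi_a\|^2$ divided by the variance of an entry of $\xi_a$ is $\chi^2$ with at most two degrees of freedom. This ratio exceeds $2x$ with probability at most $e^{-x}$. Take $x=\log(s/\delta)$ for $a\in T$ and $x=\log((p-s)/\delta)$ for $a\in N$, and sum over $a$. $\square$

*Proof of Lemma 4.* Condition on labels for which both classes are nonempty. Choose an orthonormal basis of $\mathbf 1^\perp$ that begins with $z/\|z\|$. By (2.1), in this basis

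$$
X_T\Omega^{1/2}=\begin{pmatrix}h'\\U\end{pmatrix},\qquad h=\|z\|\,\Omega^{1/2}\mu_T+\zeta,
$$

where $\zeta\in\mathbb R^s$ and $U\in\mathbb R^{(n-2)\times s}$ have independent standard normal entries. In particular, $(n-2)\Omega^{1/2}S_{TT}\Omega^{1/2}=U'U$ is almost surely invertible, and

$$
R^2=\min_{b\in\mathbb R^s}\ \big\{(\|z\|-h'b)^2+\|Ub\|^2\big\}.
$$

Given $\zeta$, rotate $\mathbb R^s$ so that $h$ points along the first axis. This preserves the law of $U$. Minimizing over $b_2,\dots,b_s$ leaves $(\|z\|-\|h\|b_1)^2+Db_1^2$, where $D$ is the squared distance from the first column of $U$ to the span of the other $s-1$ columns. Thus $D\sim\chi^2_\nu$, independently of $\zeta$. Minimizing over $b_1$ gives

$$
R^2=\frac{\|z\|^2D}{D+\|h\|^2}. \tag{B.1}
$$

Let $W=D+\|\zeta\|^2\sim\chi^2_{n-1}$. Since $\|\Omega^{1/2}\mu_T\|=\Delta$, the triangle inequality in $\mathbb R^{s+1}$ and Cauchy–Schwarz give

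$$
\frac D{R^2}\le\left(\frac{\sqrt W}{\|z\|}+\Delta\right)^2\le\frac1\tau\left(\frac{\rho W}{\|z\|^2}+1\right). \tag{B.2}
$$

Next let $g=E_T\beta_T/\Delta\sim\mathcal N(0,I_n)$. By (2.1), $X_T\beta_T=\Delta^2z+\Delta Hg$. Since $1-\tau\Delta^2=\tau/\rho$, the same two inequalities give

$$
\|z-\tau X_T\beta_T\|^2\le\tau^2\left(\frac{\|z\|}\rho+\Delta\|g\|\right)^2\le\tau\left(\frac{\|z\|^2}\rho+\|g\|^2\right). \tag{B.3}
$$

Each of $n_1$, $n_2$, $D$, $W$ and $\|g\|^2$ is binomial or $\chi^2$, the last three conditionally on the labels. Each has mean at least $\rho\nu$ and variance at most twice its mean. By Chebyshev's inequality, all five lie within 10% of their means, except with probability at most $5\cdot200/(\rho\nu)$.

On that event $\|z\|^2=n_1n_2/n$ lies between $0.81\rho n$ and $1.21\rho n$. Then (B.2) and (B.3) give

$$
R^2\ge\frac{0.9\,\nu\tau}{1+1.1/0.81}\ge\frac{\nu\tau}3,\qquad\qquad\|z-\tau X_T\beta_T\|^2\le(1.21+1.1)\,n\tau\le3n\tau .\qquad\square
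$$

## References

Anderson, T. W. (2003). *An Introduction to Multivariate Statistical Analysis*, 3rd ed. Wiley.

Bickel, P. J. and Levina, E. (2004). Some theory for Fisher's linear discriminant function, 'naive Bayes', and some alternatives when there are many more variables than observations. *Bernoulli* 10, 989–1010.

Cai, T. and Liu, W. (2011). A direct estimation approach to sparse linear discriminant analysis. *J. Amer. Statist. Assoc.* 106, 1566–1577.

Fan, J., Feng, Y. and Tong, X. (2012). A road to classification in high dimensional space: the regularized optimal affine discriminant. *J. R. Stat. Soc. B* 74, 745–771.

Gaynanova, I. (2020). Prediction and estimation consistency of sparse multi-class penalized optimal scoring. *Bernoulli* 26, 286–322. arXiv:1809.04669.

Gaynanova, I. and Kolar, M. (2015). Optimal variable selection in multi-group sparse discriminant analysis. *Electron. J. Stat.* 9, 2007–2034. arXiv:1411.6311.

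Javanmard, A. and Montanari, A. (2018). Debiasing the Lasso: optimal sample size for Gaussian designs. *Ann. Statist.* 46, 2593–2622. arXiv:1508.02757.

Kolar, M. and Liu, H. (2015). Optimal feature selection in high-dimensional discriminant analysis. *IEEE Trans. Inform. Theory* 61, 1063–1083. Statements and section numbers are cited from arXiv:1306.6557 (2013).

Mai, Q., Zou, H. and Yuan, M. (2012). A direct approach to sparse discriminant analysis in ultra-high dimensions. *Biometrika* 99, 29–42.

Meinshausen, N. and Bühlmann, P. (2006). High-dimensional graphs and variable selection with the Lasso. *Ann. Statist.* 34, 1436–1462.

Osborne, M. R., Presnell, B. and Turlach, B. A. (2000). A new approach to variable selection in least squares problems. *IMA J. Numer. Anal.* 20, 389–403.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* 55, 2183–2202.
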